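\documentclass[12pt]{iopart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\begin{document}

\title[Metastable states for opposite couplings]{The number of metastable
states in Ising models with opposite pair couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the Ising models with pair couplings $J$ and $-J$ can both have
many metastable states. For orthogonally invariant couplings with a bounded,
nondegenerate limiting spectrum we prove that the two annealed entropies of
metastable states add up to less than $\ln 2$, and that the generalized random
orthogonal model approaches this bound. For arbitrary couplings the sum can
exceed $\ln 2$. We prove however that if one entropy is at least $\delta$, then
the other is at most $\ln 2-e^{-C/\delta}$, with $C$ an absolute constant.
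Explicit examples show that for small $\delta$ this is optimal up to the value
of $C$.
\end{abstract}

\section{Introduction}
The number of configurations which are stable against single spin flips is one
of the simplest measures of the ruggedness of an energy landscape. Its disorder
average has been calculated for the Sherrington-Kirkpatrick model \cite{sk},
the Hopfield model \cite{gar}, the projection rule network \cite{ka} and the
random orthogonal model (ROM) \cite{papo}. Rigorous results for Gaussian
couplings are given in \cite{adlo,mw}. Cherrier, Dean and Lef\`evre \cite{cdl}
treated the generalized ROM, in which a fraction $\alpha$ of the eigenvalues
equal $1$ and the rest equal $-1$. They found that the entropy of metastable
states rises from $0$ to $\ln 2$ as $\alpha$ goes from $0$ to $1$. They also
found that making the patterns of a Hopfield model orthonormal raises this
entropy for the ferromagnet and lowers it for the anti-ferromagnet.

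Reversing the sign of the couplings exchanges $\alpha$ with $1-\alpha$, and the
ferromagnet with the anti-ferromagnet. In both findings, therefore, a gain for
one sign comes with a loss for the other. Here we ask whether this is a general
law. As the sign reversal turns the landscape upside down, the question is
whether a two spin Hamiltonian can have both very many local minima and very
many local maxima.

The Hamiltonian and the local fields are
\begin{equation}
{\cal H}(s)=-\frac12\sum_{ij}J_{ij}s_is_j,\qquad
h_i(s)=\sum_{j\ne i}J_{ij}s_j,
\end{equation}
where $J$ is real symmetric and $s\in\{\pm1\}^N$. We call $s$ metastable if
$s_ih_i(s)>0$ for all $i$, and denote the number of such states by $N_{MS}(J)$.
The entropy of metastable states and its annealed version are
\begin{equation}
S(J)=\frac1N\ln N_{MS}(J),\qquad S^*(J)=\frac1N\ln\overline{N_{MS}(J)},
\end{equation}
the overline being the disorder average. The generalized ROM has $J=2P-1$,
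where $P$ is the projection on a uniformly random subspace of dimension
$p=\lfloor\alpha N\rfloor$.

We know of no previous study of the two counts together. The closest results
come from coding theory. Let $A$ and $B$ be the sets of metastable states of
$J$ and $-J$. For $a\in A$ and $b\in B$ the sum $a+b$ determines both terms,
because $a_i$ is the sign of $h_i(a+b)$ wherever $a_i+b_i=0$. Thus $(A,B)$ is a
uniquely decodable pair for the binary adder channel. The classical bound for
such pairs gives $S(J)+S(-J)\le\frac32\ln2$ (see \cite{akkn}, and \cite{rec}
for recent work on this sum). The theorem of Austrin, Kaski, Koivisto and
Nederlof \cite{akkn} gives $S(J)\le0.4228\ln2+o(1)$ when $S(-J)\to\ln2$. No
argument based on unique decodability alone can bring this below $\frac14\ln2$,
since pairs with those rates exist \cite{klwy}. We shall see that for
metastable states the correct value is zero. An analogous vanishing theorem,
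relating the number of subset sums of a sequence to their concentration, was
proved by different methods in \cite{npsw}.

Our first two results concern the ensembles of \cite{cdl}.

\begin{theorem}\label{thsum}
Let $J={\cal O}^T\Lambda{\cal O}$, with ${\cal O}$ Haar distributed on $O(N)$
and $\Lambda$ deterministic and diagonal. Suppose that $\|\Lambda\|$ is bounded
in $N$ and that the eigenvalue distribution converges to a law $\rho$ which is
not a point mass. Then
\begin{equation}
\limsup_{N\to\infty}\,[S^*(J)+S^*(-J)]<\ln2 .\label{sum}
\end{equation}
\end{theorem}

\begin{theorem}\label{throm}
In the generalized ROM every large $N$ limit point of $S^*(J)$, and of
$\ln2-S^*(-J)$, equals
$\frac\alpha2\ln\frac1\alpha+O(\alpha\ln\ln\frac1\alpha)$ as $\alpha\to0$.
\end{theorem}

The main result assumes no randomness and no bound on the couplings.

\begin{theorem}\label{thmain}
There is an absolute constant $C$ such that for all $N$, all $J$ and all
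$\delta>0$
\begin{equation}
S(J)\ge\delta\quad\Longrightarrow\quad S(-J)\le\ln2-e^{-C/\delta}.\label{main}
\end{equation}
Conversely, for $0<\delta\le\frac14\ln2$ there are arbitrarily large systems
with $S(J)\ge\delta$ and $S(-J)\ge\ln2-4e^{-(\ln2)^2/\delta}$.
\end{theorem}

In particular, a two spin Hamiltonian with $2^{N-o(N)}$ strict local maxima has
only $e^{o(N)}$ strict local minima.

Below, $|\cdot|$ is the Euclidean norm or the size of a set. Shannon entropy
and mutual information are denoted by $H$ and $I$, and
$H_2(t)=-t\ln t-(1-t)\ln(1-t)$. We use the standard bounds $H_2(t)\le2\sqrt t$
and $\sum_{j\le tn}{n\choose j}\le e^{nH_2(t)}$ for $t\le1/2$.

\section{Average Number of Metastable States}
In this section we prove Theorems \ref{thsum} and \ref{throm}. No saddle point
has to be solved, as the product of the two averages can be bounded
geometrically. We use two known results. The Blaschke-Santal\'o inequality
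\cite{san} states that the volume of an origin symmetric convex body in
$\mathbb{R}^N$, times the volume of its polar, is at most $V_N^2$, where $V_N$
is the volume of the unit ball. Concentration of measure \cite{mec} states that
a $1$-Lipschitz function on the unit sphere of $\mathbb{R}^n$, or on $SO(n)$
with the Hilbert-Schmidt metric, differs from its mean by more than $t$ with
probability at most $2e^{-c_0nt^2}$, where $c_0>0$ is absolute.

Let $\sigma$ be the uniform probability on the unit sphere. For $\theta>0$ let
$X_\pm(\theta)$ be the set of unit vectors $x$ such that $\pm\Lambda x$ is
nonzero and makes an angle at most $\theta$ with $x$. With
$\phi(\theta)=\sin\min(\theta,\pi/2)$ we claim that
\begin{equation}
\sigma(X_+(\theta))\,\sigma(X_-(\theta))\le\phi(\theta)^N.\label{sant}
\end{equation}
We may suppose that $\theta<\pi/2$ and that both sets have positive measure. If
$x\in X_+$ and $y\in X_-$ made an angle less than $\pi/2-\theta$ we would have
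$y\cdot\Lambda x>0>x\cdot\Lambda y$, contradicting the symmetry of $\Lambda$.
Hence $x\cdot y\le\sin\theta$. The closed convex hull of $X_+$ is origin
symmetric and has volume at least $V_N\sigma(X_+)$. Its polar contains
$X_-/\sin\theta$, and so has volume at least $V_N\sigma(X_-)/\sin^N\theta$.
The Blaschke-Santal\'o inequality gives (\ref{sant}).

We now relate (\ref{sant}) to metastable states. Shifting $\Lambda$ and
multiplying it by a positive constant do not change them, so we take
${\rm Tr}\,\Lambda=0$ and $\|\Lambda\|\le1$. Put
${\bf e}=(1,\dots,1)/\sqrt N$. By gauge invariance
\begin{equation}
\overline{N_{MS}(\pm J)}=2^N\,
\Pb\left(\pm[\sqrt N(J{\bf e})_i-J_{ii}]>0\ \hbox{for all }i\right).
\label{gauge}
\end{equation}
Two rare events can be discarded. First,
$D=(N^{-1}\sum_iJ_{ii}^2)^{1/2}$ is a $2/\sqrt N$-Lipschitz function of
${\cal O}$, which may be taken in $SO(N)$, and $\overline{D^2}\le2/N$. For any
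fixed $t>0$ we thus have $\Pb(D>t)\le16^{-N}$ for large $N$.

Second, let $\beta$ be the norm of the component of $J{\bf e}$ orthogonal to
${\bf e}$. Then $\beta=\min_t|\Lambda x-tx|$, where $x={\cal O}{\bf e}$ has law
$\sigma$. As $\rho$ is not a point mass there is $c_1>0$ such that, for large
$N$, two intervals at distance $2c_1$ each contain at least $c_1N$ eigenvalues.
If $\beta<r$, the restriction of $x$ to one of these two groups has norm below
$r/c_1$. Its squared norm has a beta law, so this has probability at most
${\rm Const}^N(r/c_1)^{c_1N}$. We fix $r\in(0,1)$ so that
$\Pb(\beta<r)\le16^{-N}$ for large $N$, and set $\theta_0=\arcsin r$.

Write $g_+$ and $g_-$ for the positive and negative parts of a vector $g$. For
$0<\eta<1$ let $K$ be the set of unit vectors with $|g_-|\le\eta$. Suppose that
the event in (\ref{gauge}) occurs, with $D\le\eta r$ and $\beta\ge r$. Then
$\pm J{\bf e}/|J{\bf e}|$ lies in $K$ and makes an angle at least $\theta_0$
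with ${\bf e}$. Denoting the probability of the latter event by $p_\pm$, we have
\begin{equation}
\overline{N_{MS}(\pm J)}\le2^N(p_\pm+2\cdot16^{-N}).\label{ppm}
\end{equation}

The ratio $|g_-|/|g_+|$ does not increase when a positive multiple of ${\bf e}$
is added to $g$. Hence, for a unit vector $\omega\perp{\bf e}$, the angles
$\theta\in[0,\pi]$ with ${\bf e}\cos\theta+\omega\sin\theta\in K$ form an
interval $[0,\Theta]$. We regard $\Theta$ as a random variable by taking
$\omega$ uniform. Given $x$, the angle between $J{\bf e}$ and ${\bf e}$ is that
between $\Lambda x$ and $x$, and the transverse direction of $J{\bf e}$ is
uniform. Thus
$p_\pm\le\Ex[{\bf 1}_{\Theta\ge\theta_0}\,\sigma(X_\pm(\Theta))]$. Take two
independent copies of $\Theta$ and apply (\ref{sant}) at the larger one. This
gives
\begin{equation}
p_+p_-\le2\,\Pb(\Theta\ge\theta_0)\,\Ex[\phi(\Theta)^N]
\le4N\,\Pb(\Theta\ge\theta_0)\,\sigma(K).\label{prod}
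\end{equation}
For the last step, note that $\sigma(K)$ is the mean measure of a cap of
angular radius $\Theta$. By projection on the equatorial plane, this cap has
measure at least
$\phi(\Theta)^{N-1}V_{N-1}/(NV_N)\ge\phi(\Theta)^N/(2N)$.

It remains to bound the two factors. If $G$ is a standard Gaussian vector,
\begin{equation}
\sigma(K)\le\Ex\exp\left(\frac{\eta^2|G|^2-|G_-|^2}{2\eta}\right)
\le2^{-N}\left(\frac1{\sqrt{1-\eta}}+\sqrt\eta\right)^N.\label{sigK}
\end{equation}
The function $|({\bf e}\cos\theta_0+\omega\sin\theta_0)_-|$ is $1$-Lipschitz in
$\omega$. By the law of large numbers it tends in probability to
$\eta_0=[\Ex(\cos\theta_0+G_1\sin\theta_0)_-^2]^{1/2}>0$. For $\eta\le\eta_0/2$
and large $N$ we therefore have $\Pb(\Theta\ge\theta_0)\le e^{-c_2N}$, with
$c_2>0$ independent of $\eta$. Choose $\eta$ so small that the last bracket in
(\ref{sigK}) is below $e^{c_2/2}$. Then (\ref{ppm}) and (\ref{prod}) yield
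\begin{equation}
\overline{N_{MS}(J)}\;\overline{N_{MS}(-J)}\le4N\,2^Ne^{-c_2N/2}+8\cdot4^{-N},
\end{equation}
which proves Theorem \ref{thsum}. By Markov's inequality we also have
$S(J)+S(-J)<\ln2$ with probability tending to one. On conditioning on the
eigenvalues, this last statement applies to the ferromagnetic and
anti-ferromagnetic Hopfield models built on the same $\lfloor\alpha N\rfloor$
Gaussian patterns.

We turn to the ROM at small $\alpha$, where $J$ may be replaced by $P$ in
(\ref{gauge}). One has $P{\bf e}=q{\bf e}+\sqrt{q(1-q)}\,\omega$, where $q$ has
the beta law with parameters $p/2$ and $(N-p)/2$, and $\omega\perp{\bf e}$ is
an independent uniform unit vector. Given $q$ and $\omega$ we have $P=uu^T+P'$.
Here $u=P{\bf e}/\sqrt q$, and $P'$ is a uniform projection of rank $p-1$ in
the space orthogonal to ${\bf e}$ and $\omega$. By concentration, with
conditional probability tending to one,
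\begin{equation}
P'_{ii}=(1-N^{-1}-\omega_i^2)(\alpha+o(1))\quad\hbox{for all }i.\label{diag}
\end{equation}

Consider first the sign $+$. Dividing the two beta densities shows that, on the
hemisphere $u\cdot{\bf e}>0$, the density of $u$ with respect to $\sigma$ is
$e^{NH_2(\alpha)/2+o(N)}[q/(1-q)]^{(p-1)/2}$, where $q=(u\cdot{\bf e})^2$.
Suppose that $q\ge1/2$ and that $\sqrt Nu_i\ge2\alpha$ for all $i$. Then
$\sqrt N(P{\bf e})_i-u_i^2\ge(\sqrt{N/2}-1)u_i>P'_{ii}$ under (\ref{diag}), as
required in (\ref{gauge}). For small $\alpha$ and large $N$ this set of $u$ has
$\sigma$-measure at least $\frac12\Pb(G_1\ge3\alpha)^N$. Indeed, write
$u=G/|G|$ and condition on all $G_i\ge3\alpha$. Then
$|G|^2/N\to1+O(\alpha)$ and $q\to2/\pi+O(\alpha)$. Hence
\begin{equation}
\liminf S^*(J)\ge\frac\alpha2\ln\frac1\alpha-O(\alpha).\label{lowF}
\end{equation}

For the sign $-$ put $t=3\sqrt{\ln(1/\alpha)}$ and $q_0=\alpha^2/(16t^2)$.
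Suppose that $q\le q_0$ and that $\sqrt N|\omega_i|\le t$ for all $i$. Then
$\sqrt N(P{\bf e})_i\le\alpha/2<P_{ii}$ under (\ref{diag}). The beta density
gives $\Pb(q\le q_0)\ge(q_0/\alpha)^{\alpha N/2}e^{-o(N)}$. The condition on
$\omega$ has probability at least $\frac12(1-\alpha)^N$, as one sees by
obtaining $\omega$ from $G$ by centering and normalizing, and conditioning on
all $|G_i|\le t/2$. Hence
\begin{equation}
\liminf S^*(-J)\ge\ln2-\frac\alpha2\ln\left(\frac1\alpha\ln\frac1\alpha\right)
-O(\alpha).\label{lowAF}
\end{equation}

By (\ref{sum}), each of (\ref{lowF}) and (\ref{lowAF}) gives an upper bound on
the other entropy, and Theorem \ref{throm} follows. The bound (\ref{lowAF})
agrees with the saddle point expansion of \cite{cdl}. The small $\alpha$
behaviour of $S^*(J)$ was not determined there, and its leading term is the one
found by Gardner for the Hopfield model \cite{gar}. In summary, the constant
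$\ln2$ in (\ref{sum}) cannot be lowered, and the inequality becomes false if
either entropy is multiplied by a factor greater than one.

\section{Number of Metastable States for Arbitrary Couplings}
In this section we prove (\ref{main}). The idea is that if $B$ is very large
then, apart from a term of low rank, the fields vary too little to hold the
spins of a state of $A$ in place. The low rank term must then do so, and it
carries too little information.

Let $m=\max(m_0,3/\delta)$, where $m_0$ is an absolute constant large enough
for the elementary inequalities below. We set
\begin{equation}
\gamma=m^{-3},\qquad\tau=e^{-10m},\qquad d=\lceil\tau^2N\rceil,\qquad
\Delta=\tau^6N.
\end{equation}
We assume that
\begin{equation}
|A|\ge e^{3N/m},\qquad|B|>2^Ne^{-\Delta},\label{hyp}
\end{equation}
and derive a contradiction. This shows that $S(J)\ge\delta$ implies
$S(-J)\le\ln2-e^{-60m}$, which gives (\ref{main}) as only $\delta\le\ln2$ can
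occur. No two elements of $B$ differ by a single flip, so $|B|\le2^{N-1}$.
Hence $\Delta>\ln2$, and in particular $d\le2\tau^2N$. The symmetry of $J$ will
not be used.

\medskip\noindent{\em Step 1: a measure on $A$.}
Let $a$ be a random element of $A$ with law $\mu$, and put $a_0=1$. For
$0\le i,j\le N$ write $i\sim j$ if $a_ia_j$ is almost surely constant. The
classes not containing $0$ will be called clusters and their sites free. Let
$\kappa(\mu)$ be the number of clusters. We choose $\mu$ to maximize
\begin{equation}
F(\mu)=H(a)-\frac1m\sum_{i=1}^NH(a_i)-\frac1m\kappa(\mu).
\end{equation}
Since $\kappa$ is a nondecreasing function of the support of $\mu$, $F$ is
upper semicontinuous and the maximum exists. Comparison with the uniform
measure gives $H(a)\ge F(\mu)\ge N/m$, so at least $N/m$ sites are free.

Let $W$ be any finite valued random variable defined jointly with $a$, and let
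$\mu_W$ be the conditional law of $a$. Averaging $F(\mu_W)\le F(\mu)$ gives
\begin{equation}
\sum_iI(a_i;W)+\Ex[\kappa(\mu)-\kappa(\mu_W)]\le m\,I(a;W),\label{ei}
\end{equation}
where both terms on the left are nonnegative. Without the second term this is
a form of the entropic independence studied in \cite{ajkpv}. We apply
(\ref{ei}) three times.

First take $W=a_ia_j$ with $i\not\sim j$. Conditioning on $W$ merges two
classes, so $H(W)\ge1/m$. Therefore
\begin{equation}
\Pb(a_ia_j=\pm1)\ge1/(4m^2)\ge\gamma\qquad(i\not\sim j).\label{gap}
\end{equation}
Let $\Sigma$ be the covariance matrix of $a$. For a free site the case $j=0$
gives $\Sigma_{ii}\ge2\gamma$, and we define the vector $\Psi_i$ by
\begin{equation}
\Psi_{ij}=\frac{\Sigma_{ij}}{\Sigma_{ii}}
=\frac12\left(\Ex[a_j\mid a_i=1]-\Ex[a_j\mid a_i=-1]\right).\label{psi}
\end{equation}
We have $|\Psi_{ij}|=1$ for $j\sim i$. For $j\not\sim i$ we have
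$|\Psi_{ij}|\le1-\gamma$, because $1\mp\Psi_{ij}\ge\Pb(a_ia_j=\mp1)$.

Next let $f(a)$ have mean zero, and take $W=\pm1$ with $\Ex[W\mid a]=tf(a)$.
At order $t^2$, (\ref{ei}) gives
\begin{equation}
\sum_{i\ {\rm free}}\frac{{\rm Cov}(f,a_i)^2}{\Sigma_{ii}}\le m\,{\rm Var}f.
\end{equation}
As $\Sigma_{ii}\le1$, linear functions $f$ give $\|\Sigma\|\le m$. Taking
$f=a_j-\Ex a_j$ and summing over $j$ gives
$\sum_i\Sigma_{ii}|\Psi_i|^2\le m\,{\rm Tr}\,\Sigma$. The free sites with
$|\Psi_i|^2\le2m$ thus carry at least half of ${\rm Tr}\,\Sigma\ge2\gamma N/m$,
so there are at least $N/m^4$ of them. Their clusters have at most $2m$ sites.
We can therefore keep at least $N/(2m^5)$ of them, lying in distinct clusters.

Finally we select $d$ of the kept sites one at a time, taking for $W$ the spins
already selected. At each stage $\sum_iI(a_i;W)\le md$ and at least $N/(4m^5)$
candidates remain. One of them has $I(a_i;W)\le4m^6d/N\le\tau$, and we select
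it. By the chain rule the resulting set ${\cal I}$ satisfies
\begin{equation}
\sum_{i\in{\cal I}}H(a_i)-H(a_{\cal I})\le\tau d.\label{tc}
\end{equation}
Let $C_i$ be the cluster of $i$, let $R=\bigcup_{i\in{\cal I}}C_i$, and let $T$
be the set of the other sites. We write a configuration as $(x,\xi)$, with
$x\in\{\pm1\}^R$ and $\xi\in\{\pm1\}^T$, and its fields as
\begin{equation}
h_i(x,\xi)=r_i\cdot x+y_i\cdot\xi.
\end{equation}

\medskip\noindent{\em Step 2: a scale for each field.}
Multiplying a row of $J$ by a positive number changes neither $A$ nor $B$. We
show that after such rescalings there are sets $X\subset\{\pm1\}^R$ and
$\Xi\subset\{\pm1\}^T$, each of density at least $e^{-\tau d}$, a set
${\cal I}_1\subset{\cal I}$ of size at least $d/2$, and numbers $c_i$, such
that for $i\in{\cal I}_1$
\begin{eqnarray}
|y_i\cdot\xi-c_i|\le1&\qquad\hbox{for all }\xi\in\Xi,\label{win1}\\
x_i(r_i\cdot x+c_i)<-1&\qquad\hbox{for all }x\in X.\label{win2}
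\end{eqnarray}

The argument is a form of dependent random choice \cite{fs}. Let
$M=\lceil\tau^{-2}\rceil$ and draw $\xi^1,\dots,\xi^M$ independently and
uniformly. Consider the set of $x$ such that $(x,\xi^l)\in B$ for all $l$. By
(\ref{hyp}) and Jensen's inequality its mean density is at least
$e^{-M\Delta}$. The event ${\cal G}$ that its density is at least
$\frac12e^{-M\Delta}$ therefore has probability at least $\frac12e^{-M\Delta}$.

Call $i\in{\cal I}$ exceptional for $l$ if $y_i\cdot\xi^l$ lies outside the
closed interval spanned by the other $M-1$ values. A site is exceptional for at
most two $l$, so some $l$ has at most $2d/M$ exceptional sites. By symmetry,
with probability at least $e^{-M\Delta}/(2M)$ the event ${\cal G}$ holds and
$l=M$ has at most $2d/M$ exceptional sites. We can thus fix
$\xi^1,\dots,\xi^{M-1}$, and the exceptional set ${\cal I}\setminus{\cal I}_1$,
so that this happens for a set $\Xi$ of values of $\xi^M$ with density at least
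\begin{equation}
\exp[-M\Delta-\ln(2M)-dH_2(2/M)]\ge e^{-\tau d}.
\end{equation}
Here we used $\ln(2M)\le M\Delta\le2\tau^2d$ and $H_2(2/M)\le\tau/2$.

Let $X$ be the set of $x$ with $(x,\xi^l)\in B$ for all $l<M$. It has the
required density because of ${\cal G}$. For $i\in{\cal I}_1$ let $K_i$ be the
closed interval spanned by the $y_i\cdot\xi^l$ with $l<M$. Then
$y_i\cdot\xi\in K_i$ for $\xi\in\Xi$. By the definition of $B$ we also have
$x_i(r_i\cdot x+t)<0$ for all $x\in X$ and $t\in K_i$. These inequalities are
strict, so we may enlarge $K_i$ slightly to give it positive length. Rescaling
the row so that $K_i=[c_i-1,c_i+1]$ gives (\ref{win1}) and (\ref{win2}).

\medskip\noindent{\em Step 3: removing a term of low rank.}
We now find a subspace $L\subset\mathbb{R}^T$ of dimension $k\le64\tau d$ and a
set ${\cal I}_2\subset{\cal I}_1$ of size at least $d/4$ with the following
property. If $y_i=u_i+\ell_i$ with $\ell_i\in L$ and $u_i\perp L$, then
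\begin{equation}
|u_i|\le2,\qquad u_i\cdot(\Psi_i)_T\le1-\gamma/2\qquad(i\in{\cal I}_2).
\label{weak}
\end{equation}

In this step $\xi$ is uniform on $\{\pm1\}^T$. Let $\pi=\pi(\xi)$ be the
nearest point to $\xi$ in the convex hull of $\Xi$. Talagrand's convex distance
inequality \cite{tal} implies that $\Ex\exp(|\xi-\pi|^2/16)$ is at most the
inverse of the density of $\Xi$. Hence
\begin{equation}
\Ex|\xi-\pi|^2\le16\tau d.\label{talag}
\end{equation}
Let $L$ be spanned by the eigenvectors of the covariance matrix of $\pi$ with
eigenvalue below $1/4$. Center the identity $\xi=\pi+(\xi-\pi)$, project it on
$L$ and take mean square norms. This gives
$\sqrt k\le\frac12\sqrt k+4\sqrt{\tau d}$, so $k\le64\tau d$. The variables
$u_i\cdot\pi$ and $\ell_i\cdot\pi$ are uncorrelated, and (\ref{win1}) holds
for $\pi$ by convexity. Thus
\begin{equation}
{\rm Var}(u_i\cdot\pi)+{\rm Var}(\ell_i\cdot\pi)\le1\qquad(i\in{\cal I}_1),
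\label{var}
\end{equation}
and in particular $|u_i|\le2$.

For $i\in{\cal I}_1$ put $v_i=(\Psi_i)_T/(1-\gamma)$. By Step 1,
$|v_{ij}|\le1$ and $|v_i|^2\le3m$, and the matrix with rows $v_i$ has norm at
most $\|\Sigma\|/\gamma\le m^4$. Define the odd Riesz products
\begin{equation}
\psi_i(\xi)=\frac12\prod_{j\in T}(1+v_{ij}\xi_j)
-\frac12\prod_{j\in T}(1-v_{ij}\xi_j).
\end{equation}
Both products are probability densities, so $\Ex\psi_i=0$ and
$\Ex|\psi_i|\le1$. Moreover $\Ex[\psi_i\xi]=v_i$. Write
$v_i^Q=\prod_{j\in Q}v_{ij}$ for $Q\subset T$. For any real $\lambda_i$,
\begin{eqnarray}
\Ex\Big(\sum_i\lambda_i\psi_i\Big)^2
&=&\sum_{|Q|\ {\rm odd}}\Big(\sum_i\lambda_iv_i^Q\Big)^2
\le\sum_{Q}\sum_{j}\Big(\sum_i\lambda_iv_i^Qv_{ij}\Big)^2\nonumber\\
&\le&m^8\sum_i\lambda_i^2\prod_j(1+v_{ij}^2)\le\Gamma\sum_i\lambda_i^2,
\end{eqnarray}
where $\Gamma=m^8e^{3m}$. By duality, every function $f(\xi)$ satisfies
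\begin{equation}
\sum_i(\Ex[\psi_if])^2\le\Gamma\,\Ex f^2.\label{bessel}
\end{equation}

Now write
\begin{equation}
\fl u_i\cdot v_i=\Ex[\psi_i(y_i\cdot\pi-c_i)]
-\Ex[\psi_i\,\ell_i\cdot(\pi-\Ex\pi)]+u_i\cdot\Ex[\psi_i(\xi-\pi)].
\end{equation}
The first term is at most $1$. In the second, the functions
$\ell_i\cdot(\pi-\Ex\pi)$ have norm at most $1$ by (\ref{var}), and they lie in
a common space of dimension at most $k$. Applying (\ref{bessel}) to an
orthonormal basis of that space, the squares of the second terms sum to at most
$k\Gamma\le64\Gamma\tau d$. The same bound holds for the third terms, by
$|u_i|\le2$, (\ref{talag}) and (\ref{bessel}) applied to each coordinate. Hence
\begin{equation}
\sum_{i\in{\cal I}_1}(u_i\cdot v_i-1)_+^2\le256\,\Gamma\tau d.
\end{equation}
At most $1024\,\Gamma\tau d/\gamma^2\le d/4$ sites have
$u_i\cdot v_i>1+\gamma/2$. The others form ${\cal I}_2$ and satisfy
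(\ref{weak}).

\medskip\noindent{\em Step 4: counting information.}
Let $a$ have law $\mu$ and let $x$ be uniform on $X$, independently. Put
$Z=a_R-x$, and let $Z_i$ be its restriction to the cluster $C_i$. For
$i\in{\cal I}_2$ define
\begin{equation}
w_i=u_i\cdot(a_T-\Ex a_T),\qquad
z_i=\ell_i\cdot a_T+r_i\cdot Z+u_i\cdot\Ex a_T-c_i,
\end{equation}
so that $h_i(a)=(r_i\cdot x+c_i)+z_i+w_i$. Let $E_i^\pm$ be the event
$\{Z_i=0,\ a_i=\pm1\}$. On these events $a_i=x_i$, so $a_ih_i(a)>0$ and
(\ref{win2}) give
\begin{equation}
z_i>1-w_i\ \hbox{ on }E_i^+,\qquad z_i<-1-w_i\ \hbox{ on }E_i^-.\label{push}
\end{equation}

The spin $a_i$ determines $a$ on $C_i$. Hence $E_i^\pm$ is the intersection of
$\{a_i=\pm1\}$ with the independent event that $x_{C_i}$ takes one specified
value. The density of $X$ gives $H(x)\ge|R|\ln2-\tau d$. The relative entropies
of the $x_{C_i}$ with respect to the uniform law therefore sum to at most
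$\tau d$, and all but $d/8$ of them are at most $8\tau$. For these sites,
Pinsker's inequality shows that each value of $x_{C_i}$ has probability at
least $4^{-m}-2\sqrt\tau$. Using (\ref{gap}) we obtain a set
${\cal I}_3\subset{\cal I}_2$ of size at least $d/8$ on which
\begin{equation}
\Pb(E_i^\pm)\ge e^{-2m}.\label{pE}
\end{equation}

Fix $i\in{\cal I}_3$. Let $Y^\pm$ have the law of $\pm1-w_i$ given $E_i^\pm$,
which is also its law given $a_i=\pm1$. By (\ref{psi}) and (\ref{weak}),
\begin{equation}
\int_{-\infty}^\infty[\Pb(Y^+>t)-\Pb(Y^->t)]\,dt
=2-2u_i\cdot(\Psi_i)_T\ge\gamma.
\end{equation}
Also $\Ex(Y^\pm)^2\le2+8\|\Sigma\|/\gamma\le m^5$. By Chebyshev's inequality
the range $|t|>4m^8$ contributes at most $\gamma/2$ to the integral. The
integrand is therefore at least $m^{-12}$ at some point $t_i$. Let $\chi_i$ be
the indicator of $z_i>t_i$. By (\ref{push}),
\begin{equation}
\Pb(\chi_i=1\mid E_i^+)-\Pb(\chi_i=1\mid E_i^-)\ge m^{-12}.
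\end{equation}
We keep only the value $Z_i=0$ in the conditional mutual information, and use
(\ref{pE}) and Pinsker's inequality. This gives
$I(a_i;\chi_i\mid Z_i)\ge e^{-2m}m^{-24}\ge e^{-3m}$, and so
\begin{equation}
\sum_{i\in{\cal I}_3}I(a_i;\chi_i\mid Z_i)\ge e^{-3m}d/8.\label{lower}
\end{equation}

We now bound the same sum from above. For fixed $Z$, the vector
$\chi=(\chi_i)_{i\in{\cal I}_3}$ records which of at most $d$ affine functions
on $L$ are positive at the projection of $a_T$. As $d$ hyperplanes cut
$\mathbb{R}^k$ into at most $\sum_{j\le k}{d\choose j}$ regions,
\begin{equation}
H(\chi\mid Z)\le dH_2(64\tau)\le16\sqrt\tau\,d.
\end{equation}
Put $U_i=(a_i,x_{C_i})$ and $U=(U_i)_{i\in{\cal I}}$. By (\ref{tc}), the bound
on $H(x)$ and independence, $\sum_iH(U_i)-H(U)\le2\tau d$. Since $Z_i$ is a
function of $U_i$,
\begin{eqnarray}
\fl\sum_{i\in{\cal I}_3}I(a_i;\chi_i\mid Z_i)
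&\le&\sum_{i\in{\cal I}}[H(U_i\mid Z_i)-H(U_i\mid Z,\chi)]\nonumber\\
&\le&\sum_{i\in{\cal I}}[H(U_i)-H(Z_i)]-H(U)+H(Z)+H(\chi\mid Z)\nonumber\\
&\le&2\tau d+16\sqrt\tau\,d\ \le\ 18e^{-5m}d.
\end{eqnarray}
This contradicts (\ref{lower}). Hence (\ref{hyp}) is impossible and
(\ref{main}) is proved.

\section{Explicit Examples}
We first prove the converse part of Theorem \ref{thmain}. The two sets of
states are modelled on the elementary adder channel codes of \cite{kl}. Let
$n\ge4$ be even, let $N$ be a multiple of $2n$, and divide the sites into
consecutive blocks of length $n$. Take
\begin{equation}
J_{ij}={\bf 1}\{i,j\hbox{ in the same block}\}+(n-2)(-1)^{i+j}.
\end{equation}
If the staggered magnetization $\sum_j(-1)^js_j$ vanishes, then
\begin{equation}
s_ih_i(s)=s_iM_i-n+1,
\end{equation}
where $M_i$ is the total spin of the block containing $i$. This equals $1$ if
the block is fully aligned and is at most $-1$ otherwise.

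The $2^{N/n}$ states with every block aligned have zero staggered
magnetization, so they are metastable for $J$. There are $(2^n-2)^{N/n}$ states
with no block aligned. For a uniform choice among them, the staggered
magnetizations of the two halves of the system are independent, identically
distributed and symmetric, and take at most $N$ values. By the Cauchy-Schwarz
inequality they cancel with probability at least $1/N$. Hence for large $N$
\begin{equation}
\fl S(J)\ge\frac{\ln2}n,\qquad
S(-J)\ge\ln2+\frac1n\ln(1-2^{1-n})-\frac{\ln N}N\ge\ln2-2^{-n}.
\end{equation}
Taking for $n$ the largest even integer not exceeding $(\ln2)/\delta$ completes
the proof of Theorem \ref{thmain}.

Next we show that orthonormality of the patterns does not by itself imply
(\ref{sum}). Let $N>12$ be a multiple of $12$ and use blocks of four sites.
Take as patterns the normalized indicators of the blocks together with
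$v/\sqrt N$, where $v$ equals $(1,1,-1,-1)$ on each block. These patterns are
orthonormal. If $P$ projects on their span, $J=2P-1$ has the limiting spectrum
of the ROM at $\alpha=1/4$. With $q=v\cdot s/N$,
\begin{equation}
\frac12s_ih_i(s)=s_i\left(\frac{M_i}4+qv_i\right)-\frac14-\frac1N.
\end{equation}
Suppose that each of $(1,1,1,1)$, $(-1,-1,-1,-1)$ and $(1,1,-1,-1)$ occupies a
third of the blocks. Then $q=1/3$ and the right side is positive for all $i$.
There are $3^{N/4-o(N)}$ such states. Suppose instead that every block has
total spin zero and $|q|\le1/4$. Then the right side is negative for all $i$.
There are $(1-o(1))6^{N/4}$ such states. Thus
$S(J)+S(-J)\ge\frac14\ln18-o(1)$, which exceeds $\ln2$ for large $N$.

Finally, the restriction to pair couplings is essential. For odd $N$ the cubic
Hamiltonian $s_N[(\sum_{i<N}s_i)^2-1]$ has a strict local minimum at every
state with $\sum_{i<N}s_i=0$ and $s_N=1$. It has a strict local maximum at
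every such state with $s_N=-1$. Both entropies then tend to $\ln2$.

\section{Conclusions}
We have shown that the local minima and the local maxima of a two spin
Hamiltonian limit each other in number. For orthogonally invariant couplings
with a bounded, nondegenerate limiting spectrum the two annealed entropies sum
to less than $\ln2$. At the two ends of the generalized ROM family, what one
sign gains is to leading order exactly what the other loses. For arbitrary
couplings the exchange can be much cheaper, but it is never free: the least
loss compatible with a small entropy $\delta$ for the opposite sign is
$\exp[-\Theta(1/\delta)]$.

We have not determined the constant in this exponent. As $\delta\to0$ our
bounds place it between $(\ln2)^2$ and $180$, and it would be interesting to
know whether the block examples are extremal. The largest possible value of
$S(J)+S(-J)$ also remains open. The example with $n=4$ shows that its supremum
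is at least $\frac14\ln28$.

\end{document}
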